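# A short proof of the null distribution in distance-based regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Distance-based regression tests for association through a pseudo-$F$ statistic computed from a similarity matrix. Shi, Zhang, Liu and Li showed that, under the null hypothesis, this statistic has the same asymptotic distribution as a chi-squared mixture weighted by the eigenvalues of the centered similarity matrix. We derive their theorem from the one-dimensional central limit theorem and the law of large numbers. The proof evaluates one Gaussian random function at the responses and conditions in two ways. It needs no operator eigenfunctions, no truncation, no limit theorem in Hilbert space and no convergence of empirical eigenvalues. The same device proves their theorem for the square-root statistic.

**Keywords** Asymptotic distribution, Chi-squared-type mixture, Gaussian process, Laplace transform, Pseudo-$F$ test.

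## 1 Introduction

Distance-based regression relates predictors to a multivariate response that enters only through pairwise similarities. McArdle and Anderson [1] introduced it for ecological data, and it is now common in genetic and microbiome studies. Its pseudo-$F$ statistic is often calibrated by permutation. To avoid that cost, McArtor et al. [2] computed analytic p-values from chi-squared mixtures. Shi et al. [3] obtained the null approximation for a general positive definite kernel and random predictors, and proposed a square-root version of the statistic.

The main theorem of [3] has two parts: the statistic has a limit law, and the mixture with *empirical* eigenvalues has the same limit. The proof there takes the first part from Zhang et al. [4, Theorem 3] and the second from Gretton et al. [5, Theorem 1]. It also solves an integral eigenvalue problem and controls the hat matrix by a fourth-moment expansion.

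The shortest alternative we know in the literature treats a kernel statistic as a squared norm in Hilbert space. One then applies a central limit theorem in that space, as Diz-Castro et al. [6] do for independence tests, or combines scalar limits with a truncation estimate, as in Fernández and Rivera [7]. This gives the first part. The second still needs a separate argument about the empirical spectrum; see Franz [8], Gretton et al. [5] and Edelmann [9].

Here both parts come from one construction. We replace each response by the value of a Gaussian random function whose covariance is the kernel. Given the data, the numerator of the statistic is exactly the variance of a scaled sample covariance, and the mixture is exactly the law of a sample variance. Given the random function, these are ordinary sample moments of independent finite-dimensional vectors, whose limits are classical.

The ingredients are old. Writing the exponential of a quadratic form as a Gaussian average is the Hubbard–Stratonovich identity. It also underlies the tightness arguments of Prokhorov and Sazonov [10, Chapter VI]. Székely and Rizzo [11] evaluated Gaussian processes at the data to define Brownian covariance. Our contribution is to use one such process to identify the limits of the statistic and of its empirical mixture together.

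Section 2 defines the statistics, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Test statistics

Let $(x_i,y_i)$, $i\ge1$, be independent copies of $(\mathbb X,\mathbb Y)$, where $\mathbb X\in\mathbb R^m$ and $\mathbb Y$ takes values in any measurable space. The null hypothesis $H_0$ is that $\mathbb X$ and $\mathbb Y$ are independent. Let $\psi$ be a measurable positive definite kernel, so that the matrix $S=(s_{ij})_{n\times n}$ with $s_{ij}=\psi(y_i,y_j)$ is symmetric and positive semidefinite. Put
$$X=(x_1,\dots,x_n)^\top,\quad H_X=X(X^\top X)^{-1}X^\top,\quad \mathbf H=\mathbf I_n-\mathbf 1_n\mathbf 1_n^\top/n,\quad \tilde S=\mathbf HS\mathbf H .$$
The two statistics are $T_{pseudo}=T(\tilde S)$ and $T_{sqrt}=T(\tilde S^{1/2})$, where
$$T(A)=\frac{\operatorname{tr}(H_XA)/m}{\operatorname{tr}\big((\mathbf I_n-H_X)A\big)/(n-m)} .$$
If $X^\top X$ is singular we use its Moore–Penrose inverse, and a ratio with denominator zero is set to zero. These events have probability tending to zero.

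## 3 Theoretic properties and implementation

Throughout, we assume that $E|\mathbb X|^2<\infty$, that $\Delta=\operatorname{cov}(\mathbb X)$ is invertible, that $E(s_{11})<\infty$, and that
$$\sigma^2=E(s_{11})-E(s_{12})>0 .$$
The moment conditions are weaker than those of [3], which are $E|\mathbb X|^4<\infty$ and $E(s_{11}^2)<\infty$. Since $E\operatorname{tr}(\tilde S)=(n-1)\sigma^2$, the last condition excludes only the case $\tilde S=0$, where the statistics are $0/0$.

Write $\mu=E(\mathbb X)$ and $\tilde\Delta=\Delta+\mu\mu^\top$. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\tilde S$. Let
$$\xi_i=\varpi_i+\frac{\varrho_i}{1+\mu^\top\Delta^{-1}\mu},\qquad \varpi_i\sim\chi^2_{m-1},\quad \varrho_i\sim\chi^2_1,$$
where all the chi-squared variables are independent of each other and of the data. When $\mu=0$, $\xi_i\sim\chi^2_m$.

The vectors $z_i=\tilde\Delta^{-1/2}(x_i-\mu)$ have mean zero and covariance $C=\tilde\Delta^{-1/2}\Delta\tilde\Delta^{-1/2}$. The matrix $C^{-1}$ is similar to $\Delta^{-1}\tilde\Delta=\mathbf I_m+\Delta^{-1}\mu\mu^\top$, whose eigenvalues are $1,\dots,1,1+\mu^\top\Delta^{-1}\mu$. Hence
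$$g^\top Cg\ \text{ has the law of }\ \xi_1\quad\text{when } g\sim N(0,\mathbf I_m). \tag{1}$$

### 3.1 Asymptotic null distributions

The first two lemmas treat the numerator and the denominator of $T_{pseudo}$.

**Lemma 1** *Under $H_0$, $\operatorname{tr}(H_X\tilde S)$ and $n^{-1}\sum_{i=1}^n\lambda_i\xi_i$ converge in distribution to the same finite random variable $V$.*

**Lemma 2** *Under $H_0$, $\operatorname{tr}(\tilde S)/n$ and $\operatorname{tr}\big((\mathbf I_n-H_X)\tilde S\big)/(n-m)$ both converge in probability to $\sigma^2$.*

Together they give the main theorem, which is Theorem 1 of [3].

**Theorem 1** *Under $H_0$, $T_{pseudo}$ and*
$$W_{pseudo}=m^{-1}\sum_{i=1}^n w_i\xi_i,\qquad w_i=\lambda_i\Big/\sum_{j=1}^n\lambda_j,$$
*converge in distribution to the same limit, $V/(m\sigma^2)$.*

We turn to the square-root statistic. Let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the eigenvalues of the integral operator, with respect to the law of $\mathbb Y$, whose kernel is
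$$\psi_0(y,y')=\psi(y,y')-E\psi(y,\mathbb Y)-E\psi(\mathbb Y,y')+E(s_{12}).$$
Finite lists of eigenvalues are padded with zeros. Theorem 2 of [3] uses the following condition.

**Assumption 1** $\sum_{i}(\lambda_i^*)^{1/2}<\infty$ and $\sum_{i}\big|(\lambda_i/n)^{1/2}-(\lambda_i^*)^{1/2}\big|\stackrel{p}{\to}0$.

The matrix $\tilde S^{1/2}$ does not come from a fixed kernel, so we need a version of the argument for general matrices. It is an invariance principle of the kind studied by Rotar' [12], with a short proof because the matrix is positive semidefinite.

**Lemma 3** *For each $n$, let $A=(a_{ij})_{n\times n}$ be a random positive semidefinite matrix, independent of $X$ and of $(\xi_i)$, with eigenvalues $\alpha_1,\dots,\alpha_n$. Suppose that $A\mathbf 1_n=0$, $\operatorname{tr}(A)=1$ and $\max_i a_{ii}\stackrel{p}{\to}0$. Then, for every bounded continuous $h$,*
$$Eh\big(T(A)\big)-Eh\Big(m^{-1}\sum_{i=1}^n\alpha_i\xi_i\Big)\to0 .$$

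**Theorem 2** *Let $W_{sqrt}=m^{-1}\sum_{i=1}^n\eta_i\xi_i$, where $\eta_i=\lambda_i^{1/2}/\sum_j\lambda_j^{1/2}$. Under $H_0$, for every bounded continuous $h$,*
$$Eh(T_{sqrt})-Eh(W_{sqrt})\to0 .$$
*If Assumption 1 also holds, both variables converge in distribution to $m^{-1}\sum_{i\ge1}\eta_i^*\xi_i$, where $\eta_i^*=(\lambda_i^*)^{1/2}/\sum_j(\lambda_j^*)^{1/2}$.*

### 3.2 Computation of p-values

The parametric bootstrap of [3] simulates the mixture with the observed weights held fixed. It therefore estimates
$$p_{pseudo}=P(W_{pseudo}>T_{pseudo}\mid\text{data}),$$
and likewise $p_{sqrt}$. Our construction also justifies this procedure and identifies $V$. Neither fact is needed for the theorems.

Call $\psi$ *separable* if $\psi(y,y')=\sum_{k\ge1}\phi_k(y)\phi_k(y')$ for some measurable functions $\phi_k$. Every continuous positive definite kernel on a Euclidean space is separable: take the coordinates of its feature map in an orthonormal basis. This covers the setting of [3], whose proof uses a continuous feature map.

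**Proposition 1** *Assume $H_0$. If $\psi$ is separable, then $V$ has the law of $\sum_{i\ge1}\lambda_i^*\xi_i$, and $p_{pseudo}$ converges in distribution to the uniform law on $[0,1]$. Under Assumption 1, so does $p_{sqrt}$.*

## 4 Conclusion

The null limit of the pseudo-$F$ statistic follows from the central limit theorem for a sample covariance. The limit of its eigenvalue approximation follows from the law of large numbers for a sample variance. One Gaussian random function links the two, so the limits can be matched without computing either. The argument gives no rate of convergence.

## Appendix

Besides the law of large numbers, the scalar central limit theorem and Slutsky's lemma, we use the continuity theorem for Laplace transforms [13, Section XIII.1]: if $R_n$ and $R$ are finite nonnegative random variables and $Ee^{-sR_n}\to Ee^{-sR}$ for all $s>0$, then $R_n\stackrel{d}{\to}R$.

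### Proof of Lemma 1

*The construction.* We use random vectors $u_1,u_2,\ldots\in\mathbb R^m$ and a $\sigma$-field $\mathcal G$ with two properties.

- **(a)** Given the data, the $m$ columns of $U=(u_1,\dots,u_n)^\top$ are independent $N(0,S)$ vectors, for every $n$.
- **(b)** Given $\mathcal G$, the $u_i$ are iid and independent of the sequence $(x_i)$, whose law is unchanged.

For a separable kernel, take iid $g_k\sim N(0,\mathbf I_m)$ independent of the data, and set
$$f(y)=\sum_k\phi_k(y)g_k,\qquad u_i=f(y_i),\qquad \mathcal G=\sigma(g_1,g_2,\dots). \tag{2}$$
For each $y$ the series converges almost surely and in $L^2$, because $\sum_k\phi_k(y)^2=\psi(y,y)<\infty$. Put $f(y)=0$ where it diverges. The coordinates of $f$ are independent centered Gaussian processes with covariance $\psi$, which gives (a). Given $\mathcal G$, $f$ is a fixed measurable function, so $H_0$ gives (b).

For a nonseparable kernel, take (a) as the definition of $(u_i)$. This sequence is exchangeable and independent of $(x_i)$. By de Finetti's theorem, an infinite exchangeable sequence in $\mathbb R^m$ is iid given its tail $\sigma$-field, which gives (b).

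Since $E|u_1|^2=mE(s_{11})<\infty$, we may define
$$\nu=E(u_1\mid\mathcal G),\qquad V=\operatorname{tr}\big(C\operatorname{cov}(u_1\mid\mathcal G)\big).$$

*The statistic.* Let $B=\mathbf HX(X^\top X)^{-1/2}$ and $L_n=\operatorname{tr}(B^\top U)$. Given the data, (a) shows that $L_n$ is normal with mean zero and variance $\operatorname{tr}(B^\top SB)=\operatorname{tr}(H_X\tilde S)$.

Now condition on $\mathcal G$ instead. With bars denoting sample means,
$$B^\top U=(X^\top X/n)^{-1/2}\Big\{n^{-1/2}\sum_{i=1}^n(x_i-\mu)(u_i-\nu)^\top-n^{1/2}(\bar x-\mu)(\bar u-\nu)^\top\Big\}.$$
By (b), the first term in braces is $O_p(1)$, the second is $o_p(1)$, and $X^\top X/n\to\tilde\Delta$. Taking traces,
$$L_n=n^{-1/2}\sum_{i=1}^n z_i^\top(u_i-\nu)+o_p(1).$$
The summands are iid real variables with mean zero and variance $V$. So, almost surely, the conditional law of $L_n$ tends to $N(0,V)$.

Computing the characteristic function of $L_n$ in these two ways, and using bounded convergence, we obtain
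$$E\exp\{-t^2\operatorname{tr}(H_X\tilde S)/2\}=Ee^{\mathrm itL_n}\longrightarrow E\exp\{-t^2V/2\}\qquad(t\in\mathbb R).$$
Hence $\operatorname{tr}(H_X\tilde S)\stackrel{d}{\to}V$.

*The mixture.* Let $V_n=\operatorname{tr}(C\,U^\top\mathbf HU/n)$. The matrix $U^\top\mathbf HU/n$ is the sample covariance of $u_1,\dots,u_n$. By (b) and the law of large numbers, $V_n\to V$ almost surely.

Given the data, the columns of $\mathbf HU$ are independent $N(0,\tilde S)$ vectors. In an orthonormal eigenbasis of $\tilde S$, its rows are therefore distributed as $\lambda_i^{1/2}\zeta_i^\top$, with iid $\zeta_i\sim N(0,\mathbf I_m)$. Thus $V_n$ has the conditional law of $n^{-1}\sum_i\lambda_i\zeta_i^\top C\zeta_i$, which by (1) is that of $n^{-1}\sum_i\lambda_i\xi_i$. Hence $n^{-1}\sum_i\lambda_i\xi_i\stackrel{d}{\to}V$. ∎

### Proof of Lemma 2

We have
$$\frac{\operatorname{tr}(\tilde S)}n=\frac{n-1}{n^2}\sum_i s_{ii}-\frac1{n^2}\sum_{i\ne j}s_{ij}.$$
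The first term tends to $E(s_{11})$ by the law of large numbers. The second has mean tending to $E(s_{12})$. Its variance is $O(1/n)$, because $E(s_{12}^2)\le E(s_{11}s_{22})=(Es_{11})^2$ and summands with no common index are independent. This proves the first limit. The second follows because $\operatorname{tr}(H_X\tilde S)=O_p(1)$ by Lemma 1. ∎

### Proof of Theorem 1

Apply Lemmas 1 and 2 and Slutsky's lemma to $T_{pseudo}$ and to
$$W_{pseudo}=\frac{n^{-1}\sum_i\lambda_i\xi_i}{m\operatorname{tr}(\tilde S)/n}.\qquad ∎$$

### Proof of Lemma 3

Let $Z=(z_1,\dots,z_n)^\top$ and $Q=\operatorname{tr}(Z^\top AZ)\ge0$. Then $EQ=\operatorname{tr}(C)$. Since $A\mathbf 1_n=0$,
$$n\operatorname{tr}(H_XA)=\operatorname{tr}(M_nZ^\top AZ),\qquad M_n=\tilde\Delta^{1/2}(X^\top X/n)^{-1}\tilde\Delta^{1/2}\stackrel{p}{\to}\mathbf I_m .$$
This differs from $Q$ by at most $\|M_n-\mathbf I_m\|_{\rm op}\,Q=o_p(1)$. As $\operatorname{tr}(A)=1$, it follows that $mT(A)=Q+o_p(1)$.

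Define $Q^\circ$ like $Q$, with the $z_i$ replaced by iid $N(0,C)$ vectors independent of $A$. Diagonalizing $A$ and using (1) shows that $Q^\circ$ has the law of $\sum_i\alpha_i\xi_i$.

Fix $t\in\mathbb R$ and condition on $A$. Independently of $Z$, draw an $n\times m$ matrix with independent $N(0,A)$ columns, and call its rows $\gamma_j^\top$. Given $Z$, the sum $\sum_j\gamma_j^\top z_j$ is $N(0,Q)$. If $\varphi$ is the characteristic function of $z_1$, then
$$E(e^{-t^2Q/2}\mid A)=E\big(e^{\mathrm it\sum_j\gamma_j^\top z_j}\mid A\big)=E\Big(\prod_j\varphi(t\gamma_j)\Bigm|A\Big).$$
The same holds for $Q^\circ$ with $\varphi^\circ(v)=e^{-v^\top Cv/2}$. All factors have modulus at most one, and $\gamma_j\sim N(0,a_{jj}\mathbf I_m)$. Replacing the factors one at a time, as in the usual proof of Lindeberg's theorem, gives
$$\big|E(e^{-t^2Q/2}-e^{-t^2Q^\circ/2}\mid A)\big|\le\sum_j r(a_{jj})\le\sup_{0<a\le\max_ja_{jj}}\frac{r(a)}a, \tag{3}$$
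where $r(a)=E|(\varphi-\varphi^\circ)(t\sqrt a\,g)|$ and $g\sim N(0,\mathbf I_m)$.

The two laws have the same mean and covariance, so $|\varphi(v)-\varphi^\circ(v)|/|v|^2$ is bounded and tends to zero as $v\to0$. By dominated convergence, $r(a)/a\to0$ as $a\downarrow0$. The left side of (3) thus tends to zero in probability. It is at most one, so $Ee^{-t^2Q/2}-Ee^{-t^2Q^\circ/2}\to0$.

Both $Q$ and $Q^\circ$ are nonnegative with mean $\operatorname{tr}(C)$. Every subsequence therefore has a further subsequence along which both converge in distribution. The two limits have the same Laplace transform, so they coincide. Together with $mT(A)=Q+o_p(1)$, this proves the lemma. ∎

### Proof of Theorem 2

Since $|s_{ij}|\le\max_k s_{kk}$, each diagonal entry of $\tilde S$ is at most $4\max_ks_{kk}$. Since $E(s_{11})<\infty$, we have $P(\max_ks_{kk}>\varepsilon n)\le nP(s_{11}>\varepsilon n)\to0$ for every $\varepsilon>0$. By Lemma 2,
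$$\max_i\tilde S_{ii}/\operatorname{tr}(\tilde S)\stackrel{p}{\to}0. \tag{4}$$

Take $A=\tilde S^{1/2}/\operatorname{tr}(\tilde S^{1/2})$, so that $T(A)=T_{sqrt}$. On the event $\tilde S=0$, whose probability tends to zero, take $A=\mathbf H/(n-1)$ instead. Then $A\mathbf 1_n=0$ and $\operatorname{tr}(A)=1$. Off that event,
$$a_{ii}^2\le(A^2)_{ii}=\frac{\tilde S_{ii}}{\big(\sum_j\lambda_j^{1/2}\big)^2}\le\frac{\tilde S_{ii}}{\operatorname{tr}(\tilde S)} .$$
So Lemma 3 applies and gives the first assertion.

Under Assumption 1, $\sum_i(\lambda_i/n)^{1/2}\stackrel{p}{\to}\sum_i(\lambda_i^*)^{1/2}$, and this limit is at least $\sigma>0$ by Lemma 2. Normalizing gives $\sum_i|\eta_i-\eta_i^*|\stackrel{p}{\to}0$. This sum is at most two and $E\xi_i\le m$, so
$$E\Big|W_{sqrt}-m^{-1}\sum_{i\ge1}\eta_i^*\xi_i\Big|\le E\sum_i|\eta_i-\eta_i^*|\to0. \tag{5}$$
The second assertion follows. ∎

**Remark** Suppose the kernel and the law of $\mathbb Y$, including its dimension, vary with $n$, while the law of $\mathbb X$ is fixed. If $\sup_nE(s_{11}^2)<\infty$ and $\inf_n\sigma^2>0$, Chebyshev's inequality gives $\max_ks_{kk}=o_p(n)$ and $\operatorname{tr}(\tilde S)/n-\sigma^2=o_p(1)$. Thus (4) still holds, and the conclusion of Lemma 3 holds for both statistics.

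### Proof of Proposition 1

The random element $(\phi_k(\mathbb Y))_{k\ge1}$ of $\ell^2$ has a covariance operator of trace $\sigma^2$. Use an orthonormal eigenbasis of this operator as coordinates, which leaves $\psi$ unchanged. The centered functions $\phi_k^0=\phi_k-E\phi_k(\mathbb Y)$ are then orthogonal, and $\psi_0(y,y')=\sum_k\phi_k^0(y)\phi_k^0(y')$. Their nonzero variances are therefore the nonzero $\lambda_i^*$. With these coordinates in (2),
$$V=\sum_k\operatorname{var}\big(\phi_k(\mathbb Y)\big)\,g_k^\top Cg_k .$$
Indeed, the corresponding identity is immediate for each partial sum of $u_1=f(y_1)$. The partial sums converge in $L^2$, so their conditional covariances converge in $L^1$. By (1), $V$ has the stated law. Since $\sigma^2>0$, at least one summand has a density, so the distribution function $G$ of $V/(m\sigma^2)$ is continuous.

Let $G_n$ be the conditional distribution function of $W_{pseudo}$ given the data. By the proof of Lemma 1, it is also that of $V_n/\{m\operatorname{tr}(\tilde S)/n\}$. This variable converges in probability to $V/(m\sigma^2)$, which is independent of the data. Hence $G_n(s)\stackrel{p}{\to}G(s)$ for each $s$. Monotonicity and the continuity of $G$ give $\sup_s|G_n(s)-G(s)|\stackrel{p}{\to}0$. Therefore $p_{pseudo}=1-G(T_{pseudo})+o_p(1)$, which is asymptotically uniform by Theorem 1.

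The limit in (5) is also independent of the data and has a continuous law. The same argument, with Theorem 2, applies to $p_{sqrt}$. ∎

## References

[1] McArdle B H, Anderson M J. Fitting multivariate models to community data: a comment on distance-based redundancy analysis. *Ecology*, 2001, 82: 290–297.

[2] McArtor D B, Lubke G H, Bergeman C S. Extending multivariate distance matrix regression with an effect size measure and the asymptotic null distribution of the test statistic. *Psychometrika*, 2017, 82: 1052–1077.

[3] Shi Y, Zhang W, Liu A, Li Q. Distance-based regression analysis for measuring associations. arXiv:2105.10145, 2021.

[4] Zhang K, Peters J, Janzing D, Schölkopf B. Kernel-based conditional independence test and application in causal discovery. arXiv:1202.3775, 2012.

[5] Gretton A, Fukumizu K, Harchaoui Z, Sriperumbudur B K. A fast, consistent kernel two-sample test. *Advances in Neural Information Processing Systems* 22, 2009.

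[6] Diz-Castro D, Febrero-Bande M, González-Manteiga W. Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104, 2026.

[7] Fernández T, Rivera N. A general framework for the analysis of kernel-based tests. arXiv:2209.00124, 2022.

[8] Franz C. Discrete approximation of integral operators. *Proceedings of the American Mathematical Society*, 2006, 134: 2437–2446.

[9] Edelmann D. Approximating the null distribution of generalized distance covariance. arXiv:2608.23793, 2026.

[10] Parthasarathy K R. *Probability Measures on Metric Spaces*. Academic Press, 1967.

[11] Székely G J, Rizzo M L. Brownian distance covariance. *Annals of Applied Statistics*, 2009, 3: 1236–1265.

[12] Rotar' V I. Limit theorems for polylinear forms. *Journal of Multivariate Analysis*, 1979, 9: 511–530.

[13] Feller W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
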